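# Rigidity of Residual Mappings that Preserve Metric Regularity of Complementarity Systems over the Orthant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer, Izmailov and Jelitte showed that Mordukhovich's criterion for a complementarity system yields a Lipschitzian error bound for every residual mapping in a large class. For systems over the orthant, we study when this conclusion can be strengthened to metric regularity. Consider $m\ge2$ complementarity pairs and $p\ge\max\{m+1,4\}$ unknowns. Suppose that a residual mapping turns every $C^1$ system satisfying the criterion into a metrically regular equation. We prove that all level sets of its blow-ups at the origin are then unions of translates of the complementarity set. The residual need not be differentiable or act componentwise, and the bound on $p$ is sharp. This leads to a characterization of the positively homogeneous residuals with this property. Among positively homogeneous NCP functions, only the minimum function qualifies, up to sign and a rescaling of the half-axes. We also exhibit a quadratic system that satisfies the criterion but has no $C^1$ merit function with a Polyak–Łojasiewicz inequality. Finally, the criterion implies piecewise RCPLD if $p=m$, but not if $p>m$, which answers a question of the authors named above.

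**KEYWORDS**
Metric regularity; Lipschitzian error bound; Complementarity system; Natural residual; Fischer–Burmeister function; Piecewise constraint qualification

**AMS CLASSIFICATION**
49J52; 49J53; 90C33

## 1. Introduction

A mapping $F:\mathbb R^p\to\mathbb R^q$ is *metrically regular* at $x^*$ if there are $\varepsilon,\kappa>0$ such that

$$\operatorname{dist}[x,F^{-1}(z)]\le\kappa\|F(x)-z\|\qquad\forall x\in x^*+\varepsilon\mathbb B,\ \forall z\in F(x^*)+\varepsilon\mathbb B .$$

If $F(x^*)=0$ and the estimate is required for $z=0$ only, one obtains a *local error bound*. We compare these properties for reformulations of the complementarity system

$$\alpha(x)\ge0,\qquad\beta(x)\ge0,\qquad\alpha(x)^\top\beta(x)=0\tag{1}$$

with $C^1$ mappings $\alpha,\beta:\mathbb R^p\to\mathbb R^m$.

Points of $\mathbb R^{2m}$ are written as $w=(w_1,\dots,w_m)$ with *blocks* $w_i=(a_i,b_i)$. Put

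$$L:=\{(a,b)\mid\min\{a,b\}=0\},\qquad P:=L^m,\qquad H:=((\alpha_1,\beta_1),\dots,(\alpha_m,\beta_m)).$$

Then (1) reads $H(x)\in P$. At a solution $x^*$, metric regularity of the set-valued mapping $H(\cdot)-P$ is characterized by *Mordukhovich's criterion*

$$H'(x^*)^\top v=0,\quad v\in N_P(H(x^*))\quad\Longrightarrow\quad v=0,\tag{2}$$

where $N_P$ is the limiting normal cone. Up to the sign of $\alpha$, this is condition (41) in [1]. Following that paper, let $LREB$ be the class of locally Lipschitz mappings $\Phi:\mathbb R^{2m}\to\mathbb R^m$ with $\Phi^{-1}(0)=P$ that have a local error bound at every point of $P$. It contains the natural residual and the Fischer–Burmeister residual [2], with components

$$(\Phi_{nat})_i(w)=\min\{a_i,b_i\},\qquad(\Phi_{FB})_i(w)=\sqrt{a_i^2+b_i^2}-a_i-b_i .$$

By [1, Proposition 5.3], condition (2) implies a local error bound for $\Phi\circ H$, whichever $\Phi\in LREB$ is chosen. Since the hypothesis is itself a metric regularity property, one may hope that $\Phi\circ H$ is metrically regular as well. This question is raised at the end of [1] for $\Phi_{FB}$ and $p=m$.

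Earlier results for square problems support that hope. For nonlinear complementarity problems, (2) amounts to strong regularity [3], an equivalence extended to $C^2$-cone reducible sets in [4]. Strong regularity, in turn, makes the generalized Jacobians of both reformulations above nonsingular, see [5,6], and [7] for further NCP functions. For the general system (1), metric regularity of a reformulation with slacks is discussed in [8]. A condition stronger than (2), associated with C-stationarity, is studied in [9,10]. We do not know of earlier work that determines the residuals to which (2) passes.

Our main result, Theorem 3.1, shows that there are very few such residuals once $m\ge2$ and $p\ge\max\{m+1,4\}$. The level sets of $\Phi_{nat}$ are translates of $P$. For any residual in $LREB$ to which (2) always passes, the level sets of all blow-ups at the origin must be unions of such translates. For a positively homogeneous and metrically regular residual, this is also sufficient. The necessity fails for every smaller $p$, and for $m=1$.

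Section 2 constructs systems on which a given residual can be tested. Section 3 contains the main theorem and proves its sharpness. In Section 4, we treat NCP functions and differentiable merit functions. Section 5 settles, by an elementary argument, the question from [1, Remark 3] of whether (2) implies piecewise RCPLD.

## 2. Test Systems for Residual Mappings

In this section, we translate our question into conditions on subgradients. The regular and limiting subdifferentials are denoted by $\hat\partial$ and $\partial$, and normals are limiting normals unless stated otherwise. For a locally Lipschitz mapping $F$ and a locally Lipschitz function $f$, we use the following facts from [11, Proposition 9.24, Theorems 9.43 and 10.6, Corollary 10.50].

- **(F1)** $F$ is metrically regular at $x$ if and only if $0\notin\partial(y^\top F)(x)$ for all $y\ne0$. The set of triples $(x,y,v)$ with $v\in\partial(y^\top F)(x)$ is closed.
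- **(F2)** If $H$ is $C^1$, then $H'(x)^\top\hat\partial f(H(x))\subset\hat\partial(f\circ H)(x)$ and $\partial(f\circ H)(x)\subset H'(x)^\top\partial f(H(x))$.
- **(F3)** If $F$ is metrically regular at $x$, then every normal to $F^{-1}(F(x))$ at $x$ belongs to $\partial(y^\top F)(x)$ for some $y$.

Moreover, by definition, each element of $\hat\partial(y^\top F)(x)$ is a regular normal at $x$ to every subset of $F^{-1}(F(x))$ containing $x$.

Let $Q:=(0,\infty)^2$, and call a block *mixed* if the product of its entries is negative. We need the closed cones

$$\mathcal C:=\{v\mid\text{no block of }v\text{ is mixed}\},\qquad\mathcal N:=N_P(0)=\{v\in\mathcal C\mid\text{no block of }v\text{ lies in }Q\}.$$

A vector lies outside $\pm\mathcal N:=\mathcal N\cup(-\mathcal N)$ exactly if it has a mixed block, or has blocks in both $Q$ and $-Q$.

**Definition 2.1.** A *test system* in dimension $p$ is a $C^1$ mapping $H:\mathbb R^p\to\mathbb R^{2m}$ with $H(0)=0$ that satisfies (2) at $x^*=0$, i.e. $\ker H'(0)^\top\cap\mathcal N=\{0\}$. A mapping $\Phi\in LREB$ *preserves regularity in dimension $p$* if $\Phi\circ H$ is metrically regular at $0$ for every such $H$.

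**Lemma 2.2.** *Let $\Phi\in LREB$, $A\in\mathbb R^{2m\times p}$, and $v^k\in\partial((y^k)^\top\Phi)(w^k)$, where $w^k\to0$, $y^k\to y\ne0$ and $v^k\to v\in\ker A^\top$. Assume one of the following:*

*(a) $\ker A\ne\{0\}$.*

*(b) For some $t_k\searrow0$, the sequence $w^k/t_k$ converges to a nonzero element of $\operatorname{im}A$.*

*Then there is a $C^1$ mapping $H$ with $H(0)=0$ and $H'(0)=A$ such that $\Phi\circ H$ is not metrically regular at $0$.*

**Proof.** There are nonzero $x^k\to0$ with $w^k-Ax^k=o(\|x^k\|)$. In case (a), take $x^k:=(\|w^k\|^{1/2}+1/k)e$ for a unit vector $e\in\ker A$. In case (b), take $x^k:=t_k\bar x$, where $A\bar x=\lim w^k/t_k$.

After changing $(w^k,v^k)$ by at most $\|x^k\|/k$, we can assume that $v^k$ is a regular subgradient. Pass to a subsequence with $\|x^{k+1}\|\le\|x^k\|/4$. For a smooth function $\chi$ supported in $\frac12\mathbb B$ with $\chi(0)=1$, put

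$$H(x):=Ax+\sum_k\chi\Big(\frac{x-x^k}{\|x^k\|}\Big)(w^k-Ax^k).$$

The supports of the summands are disjoint and accumulate only at $0$. The sum is $o(\|x\|)$, and its derivative tends to $0$ as $x\to0$. Thus $H$ is $C^1$, with $H'(0)=A$ and $H(x^k)=w^k$.

By (F2), $H'(x^k)^\top v^k$ is a regular subgradient of $(y^k)^\top\Phi\circ H$ at $x^k$. These vectors tend to $A^\top v=0$, so (F1) gives the claim. □

Let $R_\Phi:=\bigcup_y\partial(y^\top\Phi)(0)$. From (F1) and (F2), we obtain for any $C^1$ mapping $H$ with $H(0)=0$:

$$\left.\begin{array}{r}\Phi\text{ is metrically regular at }0,\\ \ker H'(0)^\top\cap R_\Phi=\{0\}\end{array}\right\}\ \Longrightarrow\ \Phi\circ H\text{ is metrically regular at }0.\tag{3}$$

**Proposition 2.3.** *For $\Phi\in LREB$, the following statements hold.*

*(a) If $\Phi$ preserves regularity in some dimension $p\ge m+1$, then $\Phi$ is metrically regular at $0$ and $R_\Phi\subset\mathcal C$.*

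*(b) $\Phi$ preserves regularity in every dimension if and only if it is metrically regular at $0$ and $R_\Phi\subset\pm\mathcal N$.*

**Proof.** (a) Otherwise, there are $y\ne0$ and $v\in\partial(y^\top\Phi)(0)$ such that $v=0$ or some block of $v$, say the first, is mixed. Let $d^j$ have $j$th block $(1,-1)$ and zeros elsewhere. Put $u:=v$ if $v\ne0$, and $u:=d^1$ otherwise.

The space $W:=\operatorname{span}\{u,d^2,\dots,d^m\}$ has dimension $m$, contains $v$, and meets $\mathcal N$ only at $0$. Choose $A\in\mathbb R^{2m\times p}$ with image $W^\perp$. Since $p>m$, Lemma 2.2 (a), applied to constant sequences, yields a test system on which $\Phi$ fails.

(b) Sufficiency follows from (3). For necessity, metric regularity follows from (a). If $v\in R_\Phi\setminus\pm\mathcal N$, apply Lemma 2.2 (a) with $A$ the orthogonal projector onto $v^\perp$. □

For the Fischer–Burmeister residual, the relevant condition is

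$$\ker H'(0)^\top\cap\mathcal C=\{0\},\tag{4}$$

the Mangasarian–Fromovitz condition of [9]. The next lemma is essentially known [3,5,6]. We prove it because our sharpness claim uses it.

**Lemma 2.4.** *If $H$ is $C^1$, $H(0)=0$, and (4) holds, then $\Phi_{FB}\circ H$ is metrically regular at $0$. Moreover, $\Phi_{FB}$ preserves regularity in dimension $p$ if $p\le m$ or $m=1$.*

**Proof.** Clarke's generalized gradient of $\sqrt{a^2+b^2}-a-b$ at $0$ is $\mathbb B-(1,1)$. Its elements are nonzero and have nonpositive entries. Hence $\Phi_{FB}$ is metrically regular at $0$ and $R_{\Phi_{FB}}\subset\mathcal C$, so (3) proves the first claim.

It remains to verify (4) for test systems. If $m=1$, then $\mathcal C=\pm\mathcal N$. If $p<m$, there are no test systems, because $\mathcal N$ contains an $m$-dimensional subspace.

Let $p=m$. For $\lambda\in[0,1]^m$, let $d(\lambda)$ be the determinant with rows $\lambda_i\alpha_i'(0)+(1-\lambda_i)\beta_i'(0)$. It vanishes exactly if $\ker H'(0)^\top$ contains a nonzero vector with blocks $y_i(\lambda_i,1-\lambda_i)$. If $\lambda$ lies on an edge of the cube, such a vector belongs to $\pm\mathcal N$. Thus $d$ has no zero on the edges, and has the same sign at all vertices. Being affine in each $\lambda_i$, it has no zero in the cube. This is (4). □

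One additional unknown can destroy the conclusion, even for linear data.

**Example 2.5.** Let $m=2$ and

$$H(x_0,x_1,x_2):=((x_0+x_1,\,x_0-x_1),\,(x_0+x_2,\,x_0-x_2)).$$

The kernel of $H'(0)^\top$ is spanned by $((1,1),(-1,-1))\notin\pm\mathcal N$, so (2) holds. At $(t,0,0)$ with $t>0$, both components of $\Phi_{FB}\circ H$ have gradient $(\sqrt2-2,0,0)$. Hence $\Phi_{FB}\circ H$ is not metrically regular at $0$. □

## 3. Rigidity of Level Sets

We now show that the failure in Example 2.5 can be avoided only by residuals with a special geometry. A *blow-up* of $\Phi\in LREB$ is a locally uniform limit of $\Phi(t_k\,\cdot)/t_k$ with $t_k\searrow0$. Blow-ups exist by the Arzelà–Ascoli theorem. If $\Phi$ is directionally differentiable at $0$, its only blow-up is $\Phi'(0;\cdot)$.

**Theorem 3.1.** *Let $m\ge2$, $p\ge\max\{m+1,4\}$, and $\Phi\in LREB$. Consider the following statements:*

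*(a) $\Phi\circ H$ is metrically regular at every solution satisfying (2), for every $C^1$ system (1) in any number of unknowns.*

*(b) $\Phi$ preserves regularity in dimension $p$.*

*(c) $\Phi$ is metrically regular at $0$, and every level set of every blow-up of $\Phi$ is a union of translates of $P$.*

*Then $(a)\Rightarrow(b)\Rightarrow(c)$. If $\Phi$ is positively homogeneous, all three statements are equivalent. For each $m\ge2$ and $p<\max\{m+1,4\}$, some positively homogeneous $\Phi\in LREB$ satisfies (b) but not (c).*

The proof has two stages. The absence of mixed normals forces almost every level set to split into products of plane curves. Test systems similar to Example 2.5 then force each curve to be a translate of $L$. First, we transfer information from $\Phi$ to its blow-ups.

**Lemma 3.2.** *Let $\Phi\in LREB$ be metrically regular at $0$ with constant $\kappa$, and let $\Psi=\lim\Phi(t_k\,\cdot)/t_k$ be a blow-up. Then $\Psi$ is Lipschitz continuous, $\Psi^{-1}(0)=P$, and*

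$$\operatorname{dist}[w,\Psi^{-1}(z)]\le\kappa\|\Psi(w)-z\|\qquad\forall w\in\mathbb R^{2m},\ \forall z\in\mathbb R^m.\tag{5}$$

*If $v$ is normal at $w$ to a level set of $\Psi$, then, along a subsequence, there are $w^k\to w$, $y^k\to y$ and $v^k\to v$ with*

$$v^k\in\partial((y^k)^\top\Phi)(t_kw^k).$$

*In particular, $v\in R_\Phi$, and $y\ne0$ if $v\ne0$.*

**Proof.** The Lipschitz constant of $\Phi$ near $0$ is a global one for $\Psi$. Put $\Phi_k:=\Phi(t_k\,\cdot)/t_k$ and $M_k:=\Phi_k^{-1}(z)$. For fixed $w,z$ and large $k$, we have

$$\operatorname{dist}[w,M_k]\le\kappa\|\Phi_k(w)-z\|.$$

Together with locally uniform convergence, this gives (5) and the set convergence $M_k\to\Psi^{-1}(z)$. For $z=0$, all $M_k$ equal $P$.

A normal to a limit of closed sets is, along a subsequence, a limit of normals to these sets [11, Exercise 6.18]. So there are $w^k\to w$ and $v^k\to v$ such that $v^k$ is normal to $\Phi^{-1}(t_kz)$ at $t_kw^k$. Since $\Phi$ is metrically regular at all points near $0$, (F3) provides $y^k$. This sequence is bounded, as otherwise division by $\|y^k\|$ would contradict (F1). Any accumulation point $y$ satisfies $v\in\partial(y^\top\Phi)(0)$. □

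Taking $z=0$ in (5) yields

$$|\min\{a_i,b_i\}|\le\kappa\|\Psi(w)\|\qquad(i=1,\dots,m).\tag{6}$$

By moving to infinity along the two arms of $L$, we deduce

$$c+P\subset\Psi^{-1}(z)\quad\Longrightarrow\quad\|c\|_\infty\le\kappa\|z\|.\tag{7}$$

To find curves inside level sets, we use a special case of the weak invariance theorem [12, Chapter 4, Section 2].

- **(F4)** Let $M$ be closed, and let $e,e'$ be vectors with $\min\{v^\top e,v^\top e'\}\le0$ for every regular normal $v$ to $M$. Then every point of $M$ is the initial point of a Lipschitz curve $[0,\infty)\to M$ whose derivative lies in the segment $[e,e']$ almost everywhere.

Call $\gamma(t)=(a(t),b(t))$, $t\in\mathbb R$, a *descending curve* if $a(t)-b(t)=t$, $a$ is nondecreasing, and $b$ is nonincreasing. Such a curve is 1-Lipschitz and has a closed image, which we also denote by $\gamma$.

**Lemma 3.3.** *Let $\min\{a,b\}$ be bounded on a descending curve $\gamma$. Then $(-1,-1)$ is a regular normal to $\gamma$ at some point. If $\gamma$ has no regular normal in $Q$, it is a translate of $L$.*

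**Proof.** The function $a+b=|t|+2\min\{a,b\}$ attains its minimum on $\gamma$, which proves the first claim.

The numbers $a_0:=\inf a$ and $b_0:=\inf b$ are finite. Suppose that $\gamma$ contains $(\bar a,\bar b)$ with $\bar a>a_0$ and $\bar b>b_0$. If no regular normal lies in $Q$, then (F4) applies with $(1,0)$ and $(0,1)$. It shows that $\gamma\cap\{a\ge\bar a,\ b\ge\bar b\}$ is unbounded. But $a(t)<\bar a$ for all sufficiently negative $t$, and $b(t)<\bar b$ for all large $t$, a contradiction.

Thus $\gamma\subset(a_0,b_0)+L$. Equality holds because $a-b$ maps both sets bijectively onto $\mathbb R$. □

The central step is the following splitting result.

**Proposition 3.4.** *Let $\Psi:\mathbb R^{2m}\to\mathbb R^m$ be Lipschitz continuous with $\Psi^{-1}(0)=P$, and let (5) hold. Suppose that all normals to its level sets belong to $\mathcal C$. Then, for almost every $z$, the set $\Psi^{-1}(z)$ is a finite disjoint union of products $\gamma_1\times\dots\times\gamma_m$ of descending curves with $\gamma_i(0)\ne0$ for all $i$.*

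**Proof.** Put $\tau(w):=(a_i-b_i)_{i=1}^m$. By an *$i$-path* we mean a curve in $\mathbb R^{2m}$ on which $\Psi$ is constant, whose $i$th block is a descending curve, and whose other blocks are constant.

*Step 1: Every point lies on an $i$-path.* Let $e,e'$ have $i$th blocks $(1,0)$ and $(0,-1)$, and zeros elsewhere. Since no normal has a mixed block, (F4) applies to every level set, both with $e,e'$ and with $-e,-e'$. Along the resulting curves, $\tau_i$ has derivative $1$ and $-1$, respectively. Joining the two curves gives an $i$-path.

*Step 2: Choice of $z$.* For $t\in\mathbb R^m$, the mapping

$$\Psi_t(\sigma):=\Psi\big((t_i+\sigma_i,\sigma_i)_{i=1}^m\big)$$

is Lipschitz from $\mathbb R^m$ to $\mathbb R^m$. By the area formula [13], almost every $z$ has finitely many preimages in each ball. The whole preimage is bounded by (6), and hence finite. Furthermore, $\Psi_0$ maps the coordinate hyperplanes to a null set. Therefore, for almost every $z$, the set $M:=\Psi^{-1}(z)$ has two properties:

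- $M\cap\tau^{-1}(t)$ is finite for all $t\in\mathbb Q^m$;
- no point of $E:=M\cap\tau^{-1}(0)$ has a zero block.

Fix such a $z$.

*Step 3: The $i$-path through a point $w\in M$ is unique.* Suppose there are two, with $i$th blocks $(t+b(t),b(t))$ and $(t+\tilde b(t),\tilde b(t))$. We can assume $b(t_1)<\tilde b(t_1)$ for some rational $t_1$.

For $\sigma\in(b(t_1),\tilde b(t_1))$, replace the $i$th block of $w$ by $(t_1+\sigma,\sigma)$. By Step 1, the new point lies on an $i$-path. This path is strictly between the two given ones at $t_1$, whereas those coincide at $\tau_i(w)$. By the intermediate value theorem, it meets one of them, and so it lies in $M$.

We have found infinitely many points of $M$ with $\tau_i=t_1$ and pairwise distinct $i$th blocks. Move each of them successively along $j$-paths, $j\ne i$, until $\tau_j=0$. The $i$th blocks do not change. Hence $M$ has infinitely many points over one rational value of $\tau$, contrary to Step 2.

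*Step 4: Motions along the paths commute.* For $w\in M$, let $\Theta_i(s,w)$ be the point of its $i$-path at which $\tau_i$ has increased by $s$. By uniqueness, $\Theta_i(-s,\cdot)$ is the inverse of $\Theta_i(s,\cdot)$. Also, $\Theta_i$ is continuous. Indeed, if $w^k\to w$ in $M$, the $i$-paths through $w^k$ are uniformly Lipschitz, and every locally uniform limit of a subsequence is the unique $i$-path through $w$.

For an ordering $\pi$ of the indices and $s\in\mathbb R^m$, let $\Gamma_\pi(s,\cdot)$ be the composition of the mappings $\Theta_i(s_i,\cdot)$ in that order. It maps $E$ bijectively onto $M\cap\tau^{-1}(s)$. For $w\in E$ and two orderings $\pi,\pi'$, consider

$$s\mapsto\Gamma_{\pi'}(s,\cdot)^{-1}\big(\Gamma_\pi(s,w)\big).$$

This mapping is continuous, takes values in the finite set $E$, and equals $w$ at $s=0$. It is therefore constant, and $\Gamma(s,w):=\Gamma_\pi(s,w)$ does not depend on $\pi$.

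Choose an ordering that starts with $i$. The later motions leave the $i$th block fixed, so the $i$th block of $\Gamma(s,w)$ is $\gamma_i(s_i)$, where $\gamma_i$ is the descending curve of the $i$-path through $w$. Hence

$$\Gamma(\mathbb R^m,w)=\gamma_1\times\dots\times\gamma_m,\qquad\gamma_i(0)=w_i\ne0.$$

By the bijectivity noted above, these sets, for $w\in E$, form a partition of $M$. □

**Proof of Theorem 3.1.** The implication $(a)\Rightarrow(b)$ is immediate.

$(b)\Rightarrow(c)$: By Proposition 2.3 (a), $\Phi$ is metrically regular at $0$ and $R_\Phi\subset\mathcal C$. By Lemma 3.2, Proposition 3.4 applies to any blow-up $\Psi$. Let $M=\Psi^{-1}(z)$ be a level set of the kind described there, and let $\gamma_1\times\dots\times\gamma_m$ be one of its products. The finitely many products are closed and disjoint. Thus any choice of regular normals to the factors gives a regular normal to $M$.

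Suppose that some factor, say $\gamma_1$, is not a translate of $L$. By (6) and Lemma 3.3, it has a regular normal $v_1\in Q$ at some point $w_1$. Also, $v_2:=(-1,-1)$ is a regular normal to $\gamma_2$ at some point $w_2$.

If $m=2$, put $w:=(w_1,w_2)$, $v:=(v_1,v_2)$ and $W:=\operatorname{span}\{v\}$.

If $m\ge3$, we choose the remaining blocks so that $v^\top w=0$. For $j\ge3$, the point $\gamma_j(0)$ lies on the diagonal and is nonzero, so it belongs to $Q\cup(-Q)$. We can therefore pick $w_j\in\gamma_j\cap(Q\cup(-Q))$ at which $\gamma_j$ is differentiable. The regular normals to $\gamma_3$ at $w_3$ form a line spanned by a vector with nonnegative entries. This line is not orthogonal to $w_3$. Hence it contains $v_3$ such that

$$v:=(v_1,v_2,v_3,0,\dots,0)\quad\text{is orthogonal to}\quad w:=(w_1,\dots,w_m).$$

For $j\ge3$, let $d^j$ have the mixed $j$th block $(b_j,-a_j)$, where $w_j=(a_j,b_j)$, and zeros elsewhere. With $W:=\operatorname{span}\{v,d^3,\dots,d^m\}$, we have $0\ne w\in W^\perp$.

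In both cases, $\dim W=m-1$ and $W\cap\mathcal N=\{0\}$. Indeed, a nonzero coefficient of $v$ puts the first or second block in $Q$, and every other nonzero element of $W$ has a mixed block.

Since $p\ge m+1$, there is $A\in\mathbb R^{2m\times p}$ with image $W^\perp$. Apply Lemma 2.2 to the sequences $(t_kw^k,y^k,v^k)$ from Lemma 3.2. Its assumption (a) holds if $m=2$, because $p\ge4$. Its assumption (b) holds if $m\ge3$. We obtain a test system in dimension $p$ on which $\Phi$ fails, a contradiction.

Thus almost every level set of $\Psi$ is a union of translates of $P$. Given any $w$, take values $z^k\to\Psi(w)$ with this property. By (5), there are $w^k\to w$ and $c^k$ with

$$w^k\in c^k+P\subset\Psi^{-1}(z^k).$$

By (7), the sequence $c^k$ has an accumulation point $c$. Then $w\in c+P\subset\Psi^{-1}(\Psi(w))$, which proves (c).

$(c)\Rightarrow(a)$ for positively homogeneous $\Phi$: Here $\Phi$ is its own blow-up, so (5) and (7) hold for $\Phi$. Let $v\in\hat\partial(y^\top\Phi)(w)$, and choose $c$ with $w\in c+P\subset\Phi^{-1}(\Phi(w))$. Then $v$ is a regular normal to $P$ at $w-c$. If $w$ tends to $w^*\in P$, then $c\to0$ by (7). Consequently,

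$$\partial(y^\top\Phi)(w^*)\subset N_P(w^*).$$

By (5) and (F1), the left-hand side does not contain $0$ if $y\ne0$. Now (2), (F2) and (F1) give (a).

Finally, we prove sharpness. For $p\le m$, take $\Phi_{FB}$ and use Lemma 2.4. Its level set for $z=(-1,\dots,-1)$ is a product of hyperbola branches, so (c) fails. The only other case is $m=2$, $p=3$, which is treated in Example 3.5. □

**Example 3.5.** Let $m=2$ and $\rho(z):=\max\{0,\min\{z_1,-z_2\}\}$. Define $\Phi(w):=z$ by

$$z_2=\min\{a_2,b_2\},\qquad\min\{a_1-z_1,\ b_1-z_1,\ a_1+b_1-2z_1-\rho(z)\}=0 .$$

The last minimum is Lipschitz in all variables and decreases in $z_1$ with slope at most $-1$. Thus $\Phi$ is well defined, Lipschitz and positively homogeneous. Its level sets are

$$\big((z_1,z_1)+L_{\rho(z)}\big)\times\big((z_2,z_2)+L\big),\qquad L_r:=\{(a,b)\mid\min\{a,b,a+b-r\}=0\}.$$

They depend on $z$ in a Lipschitz way with respect to the Hausdorff distance. Hence $\Phi$ is metrically regular everywhere and belongs to $LREB$. For $z_1>0>z_2$, the corner of the first factor is cut off, so Theorem 3.1 (c) fails.

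We show that $\Phi$ preserves regularity in dimension $3$. Put $O:=Q\times(-Q)$. A regular normal to a level set can lie outside $\pm\mathcal N$ only if $w_1$ is on the cut and $w_2$ is the corner of the second factor. In this case, both the normal and $w$ belong to $O$. Passing to limits, and noting that the boundary of $O$ is contained in $\pm\mathcal N$, we get

$$v\in\partial(y^\top\Phi)(w)\setminus\pm\mathcal N\quad\Longrightarrow\quad v\in O,\quad w\in\operatorname{cl}O.\tag{8}$$

Let $H$ be a test system in dimension $3$, and put $A:=H'(0)$ and $W:=\ker A^\top$. If $\dim W\ge2$, then $W\setminus\{0\}$ is connected, symmetric, and disjoint from the boundary of $O$. So it does not meet $O$, and (8) and (3) show that $\Phi\circ H$ is metrically regular at $0$.

Now let $\dim W=1$, so that $A$ is injective. Suppose there are nonzero $x^k\to0$, unit vectors $y^k$, and subgradients of $(y^k)^\top\Phi\circ H$ at $x^k$ that tend to $0$. By (F1) and (F2), along a subsequence there are $v^k\in\partial((y^k)^\top\Phi)(H(x^k))$ converging to a nonzero $v\in W\cap R_\Phi$. By (8), $v\in O$ and $H(x^k)\in\operatorname{cl}O$ for large $k$. An accumulation point of $H(x^k)/\|x^k\|$ is then a nonzero element of $\operatorname{im}A\cap\operatorname{cl}O$. Its inner product with $v$ is positive, contrary to $v\in W$.

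Therefore, $\Phi\circ H$ is metrically regular at all small $x\ne0$. It can fail to be so at $0$ only if $0\in\hat\partial(y^\top\Phi\circ H)(0)$ for some $y\ne0$. This would give $y^\top\Phi(Ax)\ge0$ for all $x$.

However, a vector $u$ spanning $W$ lies outside $\pm\mathcal N$, so $u^\top w$ takes both signs on the connected set $P\setminus\{0\}$. Hence $\Phi\circ A$ vanishes at arbitrarily small nonzero points. It is metrically regular there, by what we just proved for the test system $A$. So it takes the value $-\varepsilon y$ for some $\varepsilon>0$, a contradiction. □

The assumption $m\ge2$ in Theorem 3.1 cannot be dropped either, by Lemma 2.4. The next example explains the form of statement (c).

**Example 3.6.**

(i) *Coupled residuals can qualify.* Let $T$ be an $m\times m$ matrix with positive principal minors. Writing $a=(a_i)$ and $b=(b_i)$, let $\Phi(w)$ be the solution $z$ of $\min\{a-z,b-Tz\}=0$. This is a linear complementarity problem with matrix $T$ in the variable $a-z$, so its solution is unique and Lipschitz in the data [14]. Each level set is the translate of $P$ by $(z_i,(Tz)_i)_{i=1}^m$. Hence (a)–(c) hold. The choice $T=I$ gives $\Phi_{nat}$.

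(ii) *Unions can occur.* For $m=2$, identify $\mathbb R^2$ with $\mathbb C$, and put $g(\zeta):=\zeta^2/|\zeta|$ with $g(0):=0$. This mapping is Lipschitz and metrically regular, so $g\circ\Phi_{nat}$ satisfies (a). Each of its nonzero level sets consists of two translates of $P$.

(iii) *Blow-ups are needed without homogeneity.* The residual with components $\min\{a_ie^{b_i},b_i\}$ has curved level sets. It satisfies (b), since replacing $\alpha_i$ by $\alpha_ie^{\beta_i}$ does not change the derivative of a test system at $0$. □

## 4. Some Consequences and Complements

### 4.1. NCP Functions

Most residuals in use apply one function $\varphi:\mathbb R^2\to\mathbb R$ to each block. For these, Theorem 3.1 becomes explicit. Call $f:\mathbb R\to\mathbb R$ a *scaling* if $f(0)=0$ and $f$ is linear with positive slope on each of the two half-lines.

**Corollary 4.1.** *Let $m\ge2$ and $p\ge\max\{m+1,4\}$. Suppose that $\Phi(w)=(\varphi(w_i))_{i=1}^m$ belongs to $LREB$, and that $\varphi$ is directionally differentiable at $0$. If $\Phi$ preserves regularity in dimension $p$, there are scalings $f,g$ and a fixed sign such that*

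$$\varphi'(0;(a,b))=\pm\min\{f(a),g(b)\}\qquad\forall(a,b)\in\mathbb R^2.\tag{9}$$

*If $\varphi$ is positively homogeneous, the converse also holds.*

**Proof.** Put $\psi:=\varphi'(0;\cdot)$. By Theorem 3.1 and Lemma 3.2, $\psi$ is surjective and vanishes exactly on $L$, and its level sets are unions of translates of $L$. After a change of sign, $\psi$ is therefore positive on $Q$ and negative outside $\operatorname{cl}Q$.

Choose translates $(c_1,c_2)+L\subset\psi^{-1}(1)$ and $-(d_1,d_2)+L\subset\psi^{-1}(-1)$. The sign pattern forces $c_1,c_2,d_1,d_2>0$. Positive multiples of these translates cover $Q$ and $\mathbb R^2\setminus\operatorname{cl}Q$, respectively. By homogeneity, $\psi=\min\{a/c_1,b/c_2\}$ on the first set and $\psi=\min\{a/d_1,b/d_2\}$ on the second. This is (9).

Conversely, the level sets of $\min\{f(a),g(b)\}$ are $(f^{-1}(\zeta),g^{-1}(\zeta))+L$, and the translation vector is Lipschitz in $\zeta$. So Theorem 3.1 (c) holds. □

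The right-hand side of (9) is nondifferentiable along a ray in $Q$. In the stated dimensions, this excludes the Fischer–Burmeister function, its penalized version [15], and the Kanzow–Kleinmichel functions with parameter in $(0,4)$ [16].

### 4.2. Differentiable Merit Functions

Blow-ups need not inherit differentiability, so residuals with a $C^1$ squared norm require a separate argument. It rests on the change of topology at C-stationary points known from [17], and on a version of the classical deformation lemma.

**Lemma 4.2.** *Let $U$ be open in a Euclidean affine space. Let $f:U\to[0,\infty)$ be continuous, and $C^1$ with $\|\nabla f\|\ge\delta>0$ on $\{f>0\}$. Suppose that $x+(2f(x)/\delta)\mathbb B\subset U$ for all $x$ in a set $D\subset U$. Then there is a continuous mapping $r:D\to f^{-1}(0)$ with $\|r(x)-x\|\le2f(x)/\delta$.*

**Proof.** A partition of unity gives a smooth vector field $X$ on $\{f>0\}$ with $\|X\|\le1$ and $\nabla f^\top X\le-\delta/2$. A trajectory starting at $x\in D$ has lifetime and length at most $2f(x)/\delta$. It converges to a point $r(x)\in U$, which is a zero of $f$ by maximality. At zeros of $f$, put $r(x):=x$.

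The part of a trajectory after any of its points $x'$ has length at most $2f(x')/\delta$. Together with continuous dependence on initial values, this proves continuity of $r$. □

The next theorem shows that, for Jacobians with a nontrivial kernel, no residual with a $C^1$ squared norm does better than $\Phi_{FB}$.

**Theorem 4.3.** *Let $A\in\mathbb R^{2m\times p}$ with $\ker A\ne\{0\}$. Let $\mathcal H$ be the set of $C^1$ mappings $H$ with $H(0)=0$ and $H'(0)=A$. The following are equivalent:*

*(a) $\ker A^\top\cap\mathcal C=\{0\}$.*

*(b) $\Phi_{FB}\circ H$ is metrically regular at $0$ for all $H\in\mathcal H$.*

*(c) There is $\Phi\in LREB$ such that $\|\Phi\|^2$ is $C^1$ and $\Phi\circ H$ is metrically regular at $0$ for all $H\in\mathcal H$.*

**Proof.** Lemma 2.4 gives $(a)\Rightarrow(b)$, and $(b)\Rightarrow(c)$ holds because $\|\Phi_{FB}\|^2$ is $C^1$ [5].

$(c)\Rightarrow(a)$: Put $f:=\|\Phi\|$. For $w\notin P$ and $y:=\Phi(w)/f(w)$, we have $f(w')=y^\top\Phi(w')+O(\|w'-w\|^2)$. Hence $\nabla f(w)\in\partial(y^\top\Phi)(w)$. These gradients are bounded near $0$. By Lemma 2.2 (a), $A^\top\nabla f(w)$ stays away from zero for small $w\notin P$.

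Suppose that $0\ne v\in\ker A^\top\cap\mathcal C$. Since $\operatorname{im}A\subset v^\perp$, the projection of $\nabla f(w)$ onto $v^\perp$ also stays away from zero. This persists under small changes of $v$. We can thus assume that all blocks of $v$ lie in $Q\cup(-Q)$ and, after a change of sign, that $I:=\{i\mid v_i\in Q\}$ is nonempty. For $\varepsilon>0$, put

$$E:=\{w\mid v^\top w=\varepsilon\},\qquad Z:=\{w\in P\cap E\mid w_i=0\ \ \forall i\notin I\}.$$

The points of $\operatorname{conv}Z$ have norm $O(\varepsilon)$. For small $\varepsilon$, Lemma 4.2, applied in $E$, gives a continuous mapping $r:\operatorname{conv}Z\to P\cap E$ that fixes $Z$.

On $P\cap E$, the vector $(a_i-b_i)_{i\in I}$ is nonzero, since otherwise $v^\top w\le0$. Its normalization defines a continuous mapping $g$ into the unit sphere of $\mathbb R^I$, and $g|_Z$ is a homeomorphism onto that sphere. But $g\circ r$ extends $g|_Z$ to a convex set. The sphere would then be contractible, which is false. □

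Tailoring the merit function to an individual system does not remove the obstruction.

**Proposition 4.4.** *The quadratic system with $m=2$, $p=4$ and*

$$H(x_0,x_1,x_2,s):=\big((x_0+x_1,\,x_0-x_1),\,(x_0+s^2+x_2,\,x_0+s^2-x_2)\big)$$

*satisfies (2) at $0$. No $C^1$ function $\psi\ge0$ whose zeros near $0$ are exactly the solutions satisfies a Polyak–Łojasiewicz inequality $\|\nabla\psi\|^2\ge\mu\psi$, $\mu>0$, near $0$.*

**Proof.** Condition (2) follows as in Example 2.5. The solution set $S$ is given by $x_0=|x_1|$ and $|x_2|=|x_1|+s^2$.

Suppose that such a $\psi$ exists. For small $t>0$, consider the segment $D_t:=\{(0,0,x_2,t)\mid|x_2|\le t^2\}$, whose endpoints lie in $S$. Since $\nabla\psi$ is continuous and vanishes at $0$, we have $\max_{D_t}\psi=o(t^2)$.

Apply Lemma 4.2 to $f:=\sqrt\psi$ with $\delta:=\sqrt\mu/2$. The mapping $r$ fixes the endpoints of $D_t$ and moves all its points by $o(t)$. So $r(D_t)$ is a connected subset of $S\cap\{s>0\}$ on which $x_2$ takes both signs. However, $x_2$ does not vanish on $S\cap\{s>0\}$. □

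## 5. Piecewise Constraint Qualifications

Another possible strengthening of the error bound under (2) concerns the *pieces* of (1) at $x^*$. A piece is obtained by choosing, for each $i$, one of the functions $\alpha_i,\beta_i$ that vanishes at $x^*$. That function is required to be zero, and the other one nonnegative.

*Piecewise RCPLD* [18] means that every piece satisfies the condition RCPLD of [19]. When the equality gradients are linearly independent at $x^*$, RCPLD says the following. If these gradients, together with some gradients of active inequalities, are positively linearly dependent at $x^*$, then the same family is linearly dependent near $x^*$. For $C^2$ data, RCPLD implies a local error bound [19].

**Proposition 5.1.** *If $p=m$, then (2) implies piecewise RCPLD. For all $p>m\ge1$, there is a polynomial system that satisfies (2) at $0$, although none of its $2^m$ pieces has a local error bound there. In particular, piecewise RCPLD fails for this system.*

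**Proof.** Any multiplier supported on the equalities of a piece belongs to $N_P(H(x^*))$. Hence (2) makes the $m$ equality gradients linearly independent. If $p=m$, adding any further gradient gives a family that is dependent at every point. Thus RCPLD holds.

For $p>m$, put

$$\alpha_i(x):=x_i,\qquad\beta_i(x):=x_i-x_p^3\qquad(i=1,\dots,m).$$

All blocks of a vector in $\ker H'(0)^\top$ are multiples of $(1,-1)$. So (2) holds, and even (4) does.

A piece with the equality $\alpha_1=0$ has its solutions in $\{x_p\le0\}$. A piece with $\beta_1=0$ has them in $\{x_p\ge0\}$. For $t>0$ and the appropriate sign, the point $(0,\dots,0,\pm t)$ therefore has distance at least $t$ from the solutions of the piece. It violates each constraint of the piece by at most $t^3$. □
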